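# M-STEP PRECONDITIONERS THAT DO AS WELL AS EXACT SHIFTED SOLVES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $K=P-Q$, where $K$ and $P$ are symmetric positive definite and $Q$ is positive semidefinite, as in the SSOR splitting. For each $t>0$ we construct an $m$-step polynomial preconditioner, with $m$ about $3.83\sqrt t$ for large $t$, that does at least as well as an exact solve with $P+tK$. In exact arithmetic, for every such splitting, every starting vector and every iteration, the conjugate gradient error in the energy norm is no larger, and each Lanczos eigenvalue estimate is no less accurate. Our $m$ is the least degree of any increasing polynomial with the eigenvalue property. For the conjugate gradient property alone it is asymptotically within a factor 1.6 of the least degree. We also prove that the error of the unparametrized method never increases with $m$, and that its running time can be minimized to within a factor 2 from operation costs alone.

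## 1. Introduction

We consider the preconditioned conjugate gradient (PCG) method for

$$Ku=f, \tag{1.1}$$

where $K$ is a symmetric positive definite matrix of order $N$ with a splitting

$$K=P-Q,\qquad P \text{ symmetric positive definite},\quad Q \text{ positive semidefinite}. \tag{1.2}$$

The eigenvalues of $A=P^{-1}K$ then lie in $(0,1]$. The SSOR splitting satisfies (1.2) for every ordering and every $0<\omega<2$ (Young [1971]). Any other symmetric positive definite $P$ satisfies it after scaling. With $G=I-A$, the $m$-step preconditioners of Adams [1983] are given by

$$M^{-1}=(\alpha_0I+\alpha_1G+\cdots+\alpha_{m-1}G^{m-1})P^{-1}. \tag{1.3}$$

Adams asked whether taking more steps helps, and by how much, and answered in terms of the condition number of $M^{-1}K$. Johnson, Micchelli, and Paul [1983] found the parameters that minimize this number over an interval. However, the condition number gives only an upper bound for the error, and PCG often does much better than the bound. Saad [1985] observed that least squares parameters can beat those that minimize the condition number. Fischer and Freund [1992] and Bergamaschi et al. [2022] adjust the polynomial to take account of the eigenvalue distribution. These works do not guarantee that the actual error is reduced. The known comparison that holds for each individual problem is a limitation: $m$ steps divide the number of iterations by at most $m$ (Dubois, Greenbaum, and Rodrigue [1979]).

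This paper gives guarantees for each individual problem. Our standard of comparison is the preconditioner $P+tK$, applied exactly. It is the one-step preconditioner when $t=0$ and approaches a direct solution of (1.1) as $t\to\infty$. The main result is that one explicit choice of the $\alpha_i$, depending only on $m$, is never worse than $P+tK$ for any $0\le t\le t_m$. Here $t_m$ is determined by a zero of a Jacobi polynomial, and

$$t_m\sim (m/j_1)^2,$$

where $j_1=3.8317\ldots$ is the first positive zero of the Bessel function $J_1$. "Never worse" refers to the energy norm of the PCG error and to all Lanczos eigenvalue estimates, after the same number of outer iterations. No constant factor is lost, and $m$ does not depend on the accuracy required. Arithmetic is exact throughout.

Section 2 gives necessary and sufficient conditions for such comparisons. It then constructs the preconditioner, proves lower bounds on its degree, and estimates the number of iterations. Section 3 treats the choice of $m$ and of the parameters.

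## 2. m-Step Preconditioners and Shifted Solves

### 2.1. Comparing Two Preconditioners

A *spectral map* is a continuous function $\varphi$ on $[0,1]$ with $\varphi(0)=0$ and $\varphi>0$ on $(0,1]$. It defines a symmetric positive definite preconditioner through $M^{-1}K=\varphi(A)$. The preconditioners (1.3) and $P+tK$ correspond, respectively, to

$$\varphi(x)=x\sum_{i=0}^{m-1}\alpha_i(1-x)^i \qquad\text{and}\qquad s_t(x)=\frac{x}{1+tx}. \tag{2.1}$$

Thus every polynomial spectral map of degree at most $m$ gives an $m$-step preconditioner.

A *problem* consists of a splitting (1.2) and a nonzero vector. The vector is the initial error $e$ for PCG, or the starting vector $v$ for the Lanczos method. Let $\lambda_1<\cdots<\lambda_d$ be the eigenvalues of $A$ in whose eigenspaces this vector has nonzero components. Let $w_1,\dots,w_d$ be the squared norms of the components, in the $K$-norm for PCG and in the $P$-norm for Lanczos. Diagonal matrices show that all choices of $\lambda_l\in(0,1]$ and $w_l>0$ occur.

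The $K$-norm $E_k(\varphi)$ of the error after $k$ PCG iterations satisfies

$$E_k(\varphi)^2=\min_{\deg q\le k,\ q(0)=1}\ \sum_l w_l\,q(\varphi(\lambda_l))^2. \tag{2.2}$$

Now suppose that $\varphi$ is strictly increasing, and apply $k\le d$ Lanczos steps to $\varphi(A)$ in the $P$-inner product. The Ritz values are the zeros of the $k$th orthogonal polynomial for the weights $w_l$ at the points $\varphi(\lambda_l)$; see Golub and Meurant [2010]. Applying $\varphi^{-1}$ to them gives eigenvalue estimates

$$\theta_{1,k}(\varphi)<\cdots<\theta_{k,k}(\varphi).$$

By interlacing, $\lambda_i\le\theta_{i,k}(\varphi)$, so a smaller estimate is a more accurate one. For $t>0$ we have $t\,s_t(A)=I-(P+tK)^{-1}P$. Hence $s_t$ gives the shift-and-invert Lanczos method of Ericsson and Ruhe [1980], with shift $-1/t$.

We begin with an elementary criterion for the PCG error.

**Lemma 1.**

*Let $\varphi$ and $\psi$ be spectral maps, with $\psi$ strictly increasing. Then $E_k(\varphi)\le E_k(\psi)$ for all problems and all $k$ if and only if*

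$$\left|1-\frac{\varphi(x)}{\varphi(z)}\right|\le\left|1-\frac{\psi(x)}{\psi(z)}\right| \qquad\text{for all } x,z\in(0,1]. \tag{2.3}$$

*Condition (2.3) implies that $\varphi/\psi$ is nonincreasing. The converse holds if $\varphi$ is nondecreasing.*

**Proof**

The minimum (2.2) for $\psi$ is attained by a polynomial whose zeros all lie in $[\psi(\lambda_1),\psi(\lambda_d)]$. Indeed, if $k\ge d$ we take the points $\psi(\lambda_l)$ as its zeros. If $k<d$, the minimizer is the $k$th orthogonal polynomial for the weights $w_l\psi(\lambda_l)$ at these points. We may therefore write it as $\prod_j(1-y/\psi(z_j))$ with $z_j\in(0,1]$.

Use $\prod_j(1-y/\varphi(z_j))$ as a trial polynomial for $\varphi$. Under (2.3), no term of the sum in (2.2) increases. Hence $E_k(\varphi)\le E_k(\psi)$.

Conversely, take two eigenvalues $x\ne z$ with weights $w$ and $1$. Then

$$E_1(\varphi)^2=\frac{w\,(\varphi(x)-\varphi(z))^2}{w\,\varphi(x)^2+\varphi(z)^2},$$

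and similarly for $\psi$. Dividing by $w$ and letting $w\to0$ gives (2.3).

For $x<z$, (2.3) gives $\varphi(x)/\varphi(z)\ge\psi(x)/\psi(z)$, so $\varphi/\psi$ is nonincreasing. Finally, if $\varphi/\psi$ is nonincreasing and $\varphi$ is nondecreasing, then $\varphi(x)/\varphi(z)$ lies between $1$ and $\psi(x)/\psi(z)$ for all $x,z$. This gives (2.3). ∎

Altering the zeros of the PCG polynomial is a familiar device; see van der Sluis and van der Vorst [1986]. Greenbaum [1979] compared splittings through the largest error possible for a given spectrum. Lemma 1 compares the errors for the same initial vector.

The corresponding condition for the eigenvalue estimates is given in Theorem 1.

**Theorem 1.**

*Let $\psi$ and $\varphi=h\circ\psi$ be strictly increasing spectral maps, with $h$ continuously differentiable. Then*

$$\theta_{i,k}(\varphi)\le\theta_{i,k}(\psi)\qquad\text{for all problems and all } 1\le i\le k\le d \tag{2.4}$$

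*if and only if $h$ is concave. In that case we also have $E_k(\varphi)\le E_k(\psi)$ for all problems and all $k$.*

**Proof**

Put $y_l=\psi(\lambda_l)$. For $k=1$ and $\sum w_l=1$, (2.4) reads

$$\sum w_l\,h(y_l)\le h\Big(\sum w_l\,y_l\Big),$$

so concavity is necessary.

Assume now that $h$ is concave. Since $h(0)=0$, the quotient $h(y)/y$ is nonincreasing, and Lemma 1 gives the statement about $E_k$. If $k=d$, both sides of (2.4) equal $\lambda_i$. Let $k<d$.

For $0\le\tau\le1$ the function $h_\tau(y)=(1-\tau)y+\tau h(y)$ is strictly increasing. Write

$$\langle F\rangle=\sum_l w_l\,F(h_\tau(y_l)).$$

Let $\pi$ be the monic orthogonal polynomial of degree $k$ for this sum. Its zeros $z_1<\cdots<z_k$ are simple, and so they are differentiable in $\tau$. They lie between $h_\tau(y_1)$ and $h_\tau(y_d)$. Define the continuous function $\eta_i(\tau)$ by $z_i=h_\tau(\eta_i)$. Then

$$\eta_i(0)=\psi(\theta_{i,k}(\psi)),\qquad \eta_i(1)=\psi(\theta_{i,k}(\varphi)).$$

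It suffices to prove $\dot\eta_i\le0$ for $\tau<1$, where a dot denotes $d/d\tau$. This derivative exists because $h_\tau'\ge1-\tau>0$.

Fix $\tau<1$ and define the velocity $V$ by $V(h_\tau(y))=h(y)-y$. Then

$$V'(h_\tau(y))=\frac{h'(y)-1}{1+\tau(h'(y)-1)}.$$

The right side increases with $h'(y)$, so $V$ is concave. Therefore, for each $z$, the divided difference

$$V[y,z]=\frac{V(y)-V(z)}{y-z},\qquad V[z,z]=V'(z),$$

is nonincreasing in $y$.

Let $L(y)=\prod_{j\ne i}(y-z_j)$. Since $\pi=(y-z_i)L$ is orthogonal to $L$,

$$\langle (y-z_i)L^2\rangle=0 \tag{2.5}$$

for every $\tau$. Differentiating (2.5) gives

$$\langle (V-\dot z_i)L^2\rangle+2\sum_{j\ne i}\Big\langle (V-\dot z_j)\,\pi\,\frac{L}{y-z_j}\Big\rangle=0.$$

Each polynomial $L/(y-z_j)$ is orthogonal to $\pi$. We may thus replace the constant $\dot z_j$ in the sum by $V(z_j)$. Rearranging,

$$(\dot z_i-V(z_i))\,\langle L^2\rangle=\langle (y-z_i)\,D\,L^2\rangle,\qquad D(y)=V[y,z_i]+2\sum_{j\ne i}V[y,z_j]. \tag{2.6}$$

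By (2.5), we may replace $D(y)$ in (2.6) by $D(y)-D(z_i)$. Since $D$ is nonincreasing, $(y-z_i)(D(y)-D(z_i))\le0$. As $\langle L^2\rangle>0$, it follows that $\dot z_i\le V(z_i)$. But

$$\dot z_i=V(z_i)+h_\tau'(\eta_i)\,\dot\eta_i,$$

so $\dot\eta_i\le0$. ∎

Theorem 1 extends Jensen's inequality from the mean of a measure to every node of each of its Gauss quadrature rules. The proof is modeled on that of Markov's monotonicity theorem (Szegő [1975], Theorem 6.12.1), in which the weights vary and the points are fixed.

### 2.2. Matching a Shifted Solve

The obvious way to imitate $P+tK$ is to invert it approximately by an inner iteration. Golub and Ye [1999] study inexact inner solves for PCG, and Golub, Zhang, and Zha [2000] study them for the Lanczos method. Thornquist [2006] replaces the shifted inverse by a fixed polynomial approximation, and Embree, Loe, and Morgan [2018] give convergence bounds for polynomial transformations.

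Accuracy of the inner solve does not give the comparison that we seek. An inner iteration with error matrix $R(A)$ has the map $(1-R)s_t$. Lemma 1 then requires $R$ to be nondecreasing on $[0,1]$. For Chebyshev iteration with two or more steps, $R$ oscillates. It therefore loses to the exact solve on some problem, however many steps are taken.

We look instead for a polynomial that is a concave function of $s_t$. Let $m\ge2$ and write $m=2n+b$ with $b\in\{0,1\}$. For $\beta\in\{0,1\}$, let $p_\beta$ be the Jacobi polynomial of degree $n$ orthogonal on $[0,1]$ for the weight $\xi^\beta(1-\xi)^b$. Let $a_\beta$ be its smallest zero, and set

$$t_m=\frac1{a_1}-1,\qquad \bar t_m=\frac1{a_0}-1. \tag{2.7}$$

With $a=a_1$, define

$$W_m(\xi)=\frac{(1-\xi)^b\,p_1(\xi)^2}{\xi-a},\qquad H_m(\xi)=\int_\xi^1\eta\,W_m(\eta)\,d\eta,$$

$$\varphi_m(x)=\int_a^{a+(1-a)x}\frac{H_m(\xi)}{\xi^2}\,d\xi. \tag{2.8}$$

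The main result is as follows.

**Theorem 2.**

*The function $\varphi_m$ is a strictly increasing spectral map and a polynomial of degree $m$. Let $\psi=s_t$ with $0\le t\le t_m$. More generally, let $\psi$ be any finite sum of such maps with positive coefficients. Then, for every problem and every $k$,*

*(1) $E_k(\varphi_m)\le E_k(\psi)$;*

*(2) $\lambda_i\le\theta_{i,k}(\varphi_m)\le\theta_{i,k}(\psi)$ whenever $1\le i\le k\le d$;*

*(3) $E_k(\varphi_m)\le\|r(A)e\|_K$ for every real rational function $r$ that has numerator and denominator of degree at most $k$, satisfies $r(0)=1$, and has no pole in the complex disc $|z|<1/t_m$ or at an eigenvalue of $A$.*

**Proof**

The function $W_m$ is a polynomial of degree $m-1$, so $H_m$ has degree $m+1$. Since $p_1$ is orthogonal to $p_1/(\xi-a)$, we have $H_m(0)=0$. The derivative $H_m'(\xi)=-\xi W_m(\xi)$ also vanishes at $0$. Thus $\xi^2$ divides $H_m$, and $\varphi_m$ is a polynomial of degree $m$.

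On $[a,1]$ we have $W_m\ge0$. Hence $H_m$ is nonincreasing there and positive on $[a,1)$. It follows that $\varphi_m$ increases strictly from $\varphi_m(0)=0$.

Put $\xi=a+(1-a)x=a(1+t_mx)$. For $0\le x<1$,

$$\frac{s_t'(x)}{\varphi_m'(x)}=\frac{a^2}{(1-a)H_m(\xi)}\left(\frac{1+t_mx}{1+tx}\right)^2.$$

When $0\le t\le t_m$, both factors are positive and nondecreasing. By summation, $\psi'/\varphi_m'$ is positive and nondecreasing as well. Since $\psi'>0$ on $[0,1]$, we may write $\varphi_m=h\circ\psi$ with $h$ smooth. Its derivative $h'(\psi(x))=\varphi_m'(x)/\psi'(x)$ is nonincreasing. Theorem 1 now gives (1) and (2).

To prove (3), let $t=t_m$ and write

$$r(x)=\frac{q(x)}{\prod_{j=1}^k(1-c_jx)},\qquad \deg q\le k,\quad q(0)=1,\quad |c_j|\le t.$$

For $x\ge0$ we have $|r(x)|\ge|q(x)|/(1+tx)^k$. The identity

$$\frac{x^j}{(1+tx)^k}=s_t(x)^j\,(1-t\,s_t(x))^{k-j}$$

shows that $q(x)/(1+tx)^k$ is a polynomial of degree at most $k$ in $s_t(x)$, with constant term $1$. By (2.2), $E_k(s_t)\le\|r(A)e\|_K$. Part (1) completes the proof. ∎

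Two cases of part (3) show its content. First,

$$E_k(\varphi_m)\le\min_{\deg q\le k,\ q(0)=1}\big\|q(A)(I+t_mA)^{-k}e\big\|_K. \tag{2.9}$$

Thus the method keeps whatever the one-step method gains from clusters, gaps or a favorable right hand side. Each iteration also supplies a damping factor $(I+t_mA)^{-1}$.

Second, for $k\le d$ take $q(x)=\prod_{j\le k}(1-x/\lambda_j)$ in (2.9). For $x\ge\lambda_j$ we have $|1-x/\lambda_j|/(1+t_mx)\le1/(t_m\lambda_j)$. Therefore

$$E_k(\varphi_m)\le\|e\|_K\prod_{j=1}^k\frac1{t_m\lambda_j},$$

regardless of the rest of the spectrum.

To see whether fewer steps could do the same, we need a lemma. It is a form of a classical extremal argument of Chebyshev (Szegő [1975], Section 7.72).

**Lemma 2.**

*Let $W$ be a nonzero polynomial of degree at most $m-1$ such that $W\ge0$ on $[c,1]$ and $\int_0^1\xi^\beta W(\xi)\,d\xi\le0$. Then $c\ge a_\beta$. If $c=a_\beta$, then $W$ is a multiple of $(1-\xi)^b\,p_\beta(\xi)^2/(\xi-a_\beta)$.*

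**Proof**

For the weight $\xi^\beta$, use the Gauss rule if $b=0$ and the Gauss–Radau rule if $b=1$. The nodes are the $n$ zeros of $p_\beta$, together with $1$ if $b=1$. The rule has positive weights and is exact through degree $2n+b-1=m-1$.

Suppose $c\le a_\beta$. Then $W\ge0$ at every node, and the condition on the integral forces $W$ to vanish at every node. Each zero in $(c,1)$ has multiplicity at least two. If $c<a_\beta$, this gives $2n+b=m$ zeros, which is impossible. If $c=a_\beta$, it gives $m-1$ zeros, and these determine $W$ up to a factor. ∎

**Theorem 3.**

*Let $m\ge2$ and $t>0$, and let $\varphi$ be a polynomial spectral map of degree at most $m$.*

*(1) If $\varphi$ is strictly increasing and $\theta_{i,k}(\varphi)\le\theta_{i,k}(s_t)$ for all problems and all $i\le k\le d$, then $t\le t_m$. When $t=t_m$, $\varphi$ is a positive multiple of $\varphi_m$.*

*(2) If $E_k(\varphi)\le E_k(s_t)$ for all problems and all $k$, then $t\le\bar t_m$. Here $\varphi$ need not be monotone.*

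*(3) We have $t_m\ge m(m+4)/24$. As $m\to\infty$,*

$$t_m\sim(m/j_1)^2,\qquad \bar t_m\sim(m/j_0)^2,$$

*where $j_1=3.8317\ldots$ and $j_0=2.4048\ldots$ are the first positive zeros of $J_1$ and $J_0$.*

**Proof**

Put $c=1/(1+t)$ and $\xi=c(1+tx)$. The interval $0\le x\le1$ becomes $c\le\xi\le1$.

To prove (1), let $H(\xi)=\xi^2\varphi'(x)$. This is a positive multiple of $\varphi'/s_t'$, so by Theorem 1 it is nonincreasing on $[c,1]$. Since $H$ is a nonzero polynomial divisible by $\xi^2$, we have $H'=-\xi W$, where $W$ is nonzero and has degree at most $m-1$. Moreover, $W\ge0$ on $[c,1]$ and

$$\int_0^1\xi W\,d\xi=H(0)-H(1)=-\varphi'(1)\le0.$$

Lemma 2 gives $c\ge a_1$, that is, $t\le t_m$. If equality holds, $W$ is a multiple of $W_m$. The conditions $H(0)=0$ and $\varphi(0)=0$ then make $\varphi$ a multiple of $\varphi_m$.

To prove (2), let $F(\xi)=(1+tx)\varphi(x)/x$. This is a polynomial of degree at most $m$, with $F(0)=0$ and $F(1)>0$. By Lemma 1 it is nonincreasing on $[c,1]$. Lemma 2, applied to $W=-F'$ with $\beta=0$, gives $c\ge a_0$.

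For (3), write $a_\beta=\sin^2(\vartheta/2)$ with $0<\vartheta<\pi$. Theorem 8.1.2 of Szegő [1975] states that $n\vartheta\to j_\beta$ for each fixed $b$. Hence $m^2a_\beta\to j_\beta^2$, which gives the asymptotic formulas.

Finally, put $\nu=n(n+2+b)$. The hypergeometric series for $p_1$ begins

$$\frac{p_1(\xi)}{p_1(0)}={}_2F_1(-n,\,n+2+b;\,2;\,\xi)=1-\frac\nu2\,\xi+\frac{\nu(\nu-3-b)}{12}\,\xi^2-\cdots.$$

The reciprocals of its zeros therefore have sum $S_1=\nu/2$ and sum of squares $S_2=\nu(\nu+6+2b)/12$. Since $S_2\le S_1/a_1$, we obtain

$$t_m\ge\frac{\nu+2b}{6}\ge\frac{m(m+4)}{24}.\qquad∎$$

A linear map is not a concave function of $s_t$ when $t>0$. Thus the least degree of an increasing polynomial that matches the shift-and-invert Lanczos method is exactly the least $m\ge2$ with $t_m\ge t$. This degree is asymptotic to $j_1\sqrt t$. For PCG alone, the least degree lies asymptotically between $j_0\sqrt t$ and $j_1\sqrt t$, and $j_1/j_0<1.6$.

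### 2.3. Analysis of the Number of Iterations

We next bound the number of iterations with $\varphi_m$ in terms of an actual run of the one-step method.

**Theorem 4.**

*For a given problem, let $q(x)=\prod_j(1-x/z_j)$ be the error polynomial after $k$ iterations of the one-step method. Put*

$$\Lambda=\log q(-1/t_m),\qquad B=\max_{[0,1]}|q|.$$

*If $0<\varepsilon<1$ and the integer $\ell$ satisfies $\ell\ge4\Lambda+\log_2(1/\varepsilon)$, then*

$$E_\ell(\varphi_m)^2\le E_k(s_0)^2+\varepsilon^2\|e\|_K^2. \tag{2.10}$$

*In particular, (2.10) holds when*

$$\ell\ge\frac{40k}{m}+4\log B+\log_2\frac1\varepsilon. \tag{2.11}$$

**Proof**

As in Lemma 1, the $z_j$ lie in $(0,1]$. Put $y=t_mx$, $y_j=t_mz_j$ and $\Lambda_j=\log(1+1/y_j)$, so that $\Lambda=\sum\Lambda_j$. Let $J=\{j:y_j\le2\}$ and

$$r(x)=(1+y)^{-\ell}\prod_{j\in J}(1-y/y_j).$$

Since $|J|\le\Lambda/\log(3/2)\le\ell$, Theorem 2(3) applies to $r$ at iteration $\ell$.

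Suppose $y\ge1$. We have $|1-y/y_j|\le(1+y)\exp(\Lambda_j)$, and $1/\log2+1/\log(3/2)<4$. Therefore

$$|r(x)|\le \exp(\Lambda)\,2^{|J|-\ell}\le\varepsilon.$$

Suppose $0\le y\le1$. We use $1-s\ge4^{-s}$ on $[0,\tfrac12]$, together with $2^s\le1+s$ and $s\le2\log(1+s)$ on $[0,1]$. For $j\notin J$ these give

$$1-y/y_j\ge4^{-y/y_j}\ge(1+y)^{-2/y_j}\ge(1+y)^{-4\Lambda_j}.$$

Since $\ell\ge4\Lambda$, it follows that $|r(x)|\le|q(x)|$. Thus $r^2\le q^2+\varepsilon^2$ on $[0,1]$, which proves (2.10).

By the extremal growth property of the Chebyshev polynomial $T_k$,

$$q(-1/t_m)\le B\,T_k(1+2/t_m)\le B\exp\big(2k/\sqrt{t_m}\big).$$

Theorem 3 gives $t_m\ge m^2/24$. Hence $4\Lambda\le4\log B+40k/m$, and (2.11) is sufficient. ∎

The factor $m$ of Dubois, Greenbaum, and Rodrigue [1979] is therefore attained up to a constant, with the added error shown in (2.10), whenever $\log(B/\varepsilon)=O(k/m)$. Here $k$ is the actual iteration count, which may be far below the estimate from the condition number.

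## 3. Implementation and Results

### 3.1. Choosing m

When all $\alpha_i=1$, the spectral map is $\gamma_m(x)=1-(1-x)^m$. Adams [1983] proved that the condition number then decreases with $m$. Her experiments showed decreasing iteration counts, and a best value of $m$ that depended on both the machine and the problem.

For a given problem and tolerance $\varepsilon$, let $k_m$ be the least $k$ with $E_k(\gamma_m)\le\varepsilon\|e\|_K$. Take the time for one step of the splitting as the unit. Let $\rho>0$ be the time for the rest of a PCG iteration, including its inner products. The total time is then $(\rho+m)k_m$.

**Theorem 5.**

*For splittings satisfying (1.2) and all $m\ge1$,*

*(1) $E_k(\gamma_{m+1})\le E_k(\gamma_m)$ for every problem and every $k$;*

*(2) for $t\ge0$, we have $E_k(\gamma_m)\le E_k(s_t)$ for all problems and all $k$ if and only if $t\le(m-1)/2$;*

*(3) the choice $\mu=\lceil\rho\rceil$ satisfies $(\rho+\mu)k_\mu\le2(\rho+m)k_m$ for every problem and every tolerance.*

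**Proof**

We have $\gamma_{m+1}=h\circ\gamma_m$, where $h(y)=1-(1-y)^{(m+1)/m}$ is concave. Theorem 1 gives (1).

If $t\le(m-1)/2$, then $\gamma_m'/s_t'=m(1-x)^{m-1}(1+tx)^2$ is nonincreasing, and Theorem 1 applies again. Conversely,

$$\frac{\gamma_m(x)}{s_t(x)}=m+m\Big(t-\frac{m-1}2\Big)x+O(x^2),$$

so Lemma 1 requires $t\le(m-1)/2$. This proves (2).

To prove (3), first let $m\le\mu$. Then $k_\mu\le k_m$ by (1), and $\rho+\mu\le2\rho+1\le2(\rho+m)$.

Now let $m>\mu$ and $j=\lceil m/\mu\rceil$. Since $\gamma_{j\mu}=\gamma_j\circ\gamma_\mu$, (2.2) gives $E_{jk}(\gamma_\mu)\le E_k(\gamma_{j\mu})$. Together with (1), this yields $k_\mu\le jk_m$. Finally,

$$(\rho+\mu)j\le2\mu j\le2(m+\mu-1)\le2(\rho+m).\qquad∎$$

Thus, for the unparametrized method, balancing the time in the preconditioner against the rest of the iteration is always within a factor 2 of the best choice.

### 3.2. Choosing the Parameters

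The parameters of $\varphi_m$ are found by expanding $\varphi_m(x)/x$ in powers of $1-x$. They depend only on $m$. Table I lists the values of $t$ obtained from Theorem 5 and (2.7).

**Table I. Values of $t$ for Which $m$ Steps Match $P+tK$ in PCG**

| $m$ | Unparametrized, $(m-1)/2$ | Parameters (2.8), $t_m$ | Upper bound for any parameters, $\bar t_m$ |
|---|---|---|---|
| 2 | 0.5 | 0.50 | 1.00 |
| 3 | 1.0 | 1.00 | 2.00 |
| 4 | 1.5 | 1.82 | 3.73 |
| 5 | 2.0 | 2.62 | 5.45 |
| 6 | 2.5 | 3.71 | 7.87 |
| 8 | 3.5 | 6.16 | 13.40 |
| 10 | 4.5 | 9.15 | 20.32 |

For $m=2$ and $m=3$, $\varphi_m$ is a multiple of $\gamma_m$. For $m=4$ its parameters are approximately proportional to $(1,\,1,\,0.181,\,2.197)$.

The usual parameters do not give such a guarantee even for $t=0$. Letting $x\to z=1$ in (2.3), with $\psi(x)=x$, shows that $|\varphi'(1)|\le\varphi(1)$ is necessary. For the least squares parameters used by Adams,

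$$1-\varphi(x)=\frac{P_m^{(1,0)}(1-2x)}{m+1},\qquad |\varphi'(1)|=\frac{m(m+2)}{m+1},\qquad \varphi(1)\le\frac{m+2}{m+1}.$$

The condition fails for every $m\ge2$. For the min-max parameters on $[\lambda,1]$,

$$\frac{|\varphi'(1)|}{\varphi(1)}\ge\frac{2m^2}{1+T_m\big((1+\lambda)/(1-\lambda)\big)},$$

so it fails for $m\ge2$ when $\lambda$ is small.

On the other hand, the min-max parameters give a smaller condition number when the spectrum fills $[\lambda,1]$. For fixed $m$ and $\lambda\to0$, it is asymptotic to $1/(m^2\lambda)$. The bound for $\varphi_m$, obtained from the monotonicity of $\varphi_m/s_{t_m}$, is asymptotic to $1/((1+t_m)\lambda)$.

Most of this difference can be recovered if only a guarantee against the one-step method is wanted. Let $U_j$ be the Chebyshev polynomial of the second kind, and put

$$\delta_m(x)=1-\frac{(1-x)\,U_{m-1}(1-2x)}{m}. \tag{3.1}$$

The recurrence for $U_j$ gives the following way to apply this preconditioner to a residual $r$.

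> (1) $y^0=0,\quad y^1=P^{-1}r$
>
> (2) For $j=1,\dots,m-1$,
>
> $$y^{j+1}=\frac{2j}{j+1}\Big(y^j+2P^{-1}(r-Ky^j)\Big)-\frac{j-1}{j+1}\,y^{j-1}$$
>
> (3) $M^{-1}r=y^m$

**Algorithm 1. The $m$-Step Preconditioner with Map $\delta_m$.**

This is one step of the splitting followed by the semi-iteration of Stiefel [1955].

**Theorem 6.**

*For $m\ge1$, the polynomial $\delta_m$ is a spectral map, and*

*(1) $E_k(\delta_m)\le E_k(s_0)$ for every problem and every $k$;*

*(2) if the spectrum of $A$ lies in $[\lambda,1]$, the ratio of the extreme eigenvalues of $\delta_m(A)$ is at most $(1.83+o(1))/(m^2\lambda)$ as $\lambda\to0$ with $m$ fixed.*

**Proof**

Let $R=1-\delta_m$ and $X=1-2x=\cos\vartheta$, with $0\le\vartheta\le\pi$. Then

$$mR(x)=\tfrac12\sin(m\vartheta)\cot(\vartheta/2)=\tfrac12+\sum_{j=1}^{m-1}T_j(X)+\tfrac12T_m(X). \tag{3.2}$$

Hence $R(0)=1$ and $R<1$ on $(0,1]$, so $\delta_m$ is a spectral map.

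Fix $z\in(0,1]$ and put $Z=1-2z$. Apply to (3.2) the identity

$$\frac{T_j(X)-T_j(Z)}{X-Z}=U_{j-1}(Z)+2\sum_{i=1}^{j-1}T_i(X)\,U_{j-1-i}(Z).$$

The result is

$$m\,\frac{R(x)-R(z)}{X-Z}=C_m+2\sum_{i=1}^{m-1}C_{m-i}\,T_i(X), \tag{3.3}$$

where

$$C_l=\sum_{j=0}^{l-2}U_j(Z)+\tfrac12U_{l-1}(Z)=\frac{1-T_l(Z)}{2(1-Z)}\ge0.$$

Since $|T_i(X)|\le1=T_i(1)$, the modulus of (3.3) is largest at $X=1$, that is, at $x=0$. Thus

$$\frac{|\delta_m(x)-\delta_m(z)|}{|x-z|}\le\frac{\delta_m(z)}{z}.$$

This is (2.3) with $\psi(x)=x$, and (1) follows.

By (3.2), $R$ is the product of $\sin(m\vartheta)/(m\vartheta)$ and $(\vartheta/2)\cot(\vartheta/2)$. The first factor is at least $-0.218$ and the second lies in $[0,1]$. Hence $\delta_m\le1.218$. Differentiating (3.2) gives $\delta_m'(0)=(2m^2+1)/3$. For small $\lambda$, the minimum of $\delta_m$ on $[\lambda,1]$ is $\delta_m(\lambda)\sim\delta_m'(0)\lambda$. Since $1.218\cdot3/2<1.83$, part (2) follows. ∎

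In this limit, the usual iteration bound for Algorithm 1 is at most 1.36 times that for the min-max parameters.

## 4. Summary and Conclusions

For splittings satisfying (1.2), and in exact arithmetic, an explicit $m$-step preconditioner does at least as well as an exact solve with $P+tK$ whenever $0\le t\le t_m$, where $t_m\sim(m/j_1)^2$. The comparison holds for every starting vector and every iteration. It covers the energy norm of the PCG error and all Lanczos eigenvalue estimates. For the eigenvalue estimates, no increasing polynomial of degree $m$ allows a larger $t$.

Without parameters, $m$ steps match the shifted solve exactly for $t\le(m-1)/2$. The error then never increases with $m$, and operation costs alone determine a choice of $m$ whose running time is within a factor 2 of the best. Algorithm 1 is never worse than the one-step method, and its condition number bound is close to the min-max bound for ill-conditioned problems.

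Two problems remain. For PCG alone, the best constant in the degree has been located only between $j_0$ and $j_1$. The effect of rounding errors on these comparisons has not been analyzed.
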